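# Universal correlators for complex matrix models with arbitrarily many arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-loop correlators of the complex matrix model are known to be universal when the eigenvalues fill a fixed finite number of arcs. Here the restriction on this number is removed for the connected correlators at order $N^0$. The support is assumed to be homogeneous in the sense of Carleson, and the equilibrium measure to be doubling. The correlators are approximated by functions of the support and of the filling numbers modulo one, with an error bound whose constants do not depend on the number of arcs. The same functions occur in the hermitian model. For a fixed potential this proves universality on infinitely many arcs and on Cantor sets, provided the density is positive almost everywhere on the support and the effective potential almost everywhere off it. For $s$ uniformly regular arcs the error is a power of $s/N$, so $s$ may grow like $o(N)$. An example shows that this range is optimal.

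## 1 Introduction

Macroscopic universality means that the connected correlators of a large random matrix retain very little of the potential. For one arc, the planar two-loop correlator depends on the two endpoints alone [3]. Akemann solved the loop equations for any finite number of arcs, first for the hermitian model [2] and then for the complex model [1]. He found classes labelled by the support, and conjectured that the two models have the same classes.

The picture for finitely many arcs has since been corrected and made rigorous. Bonnet, David and Eynard [4] showed that the correlators also depend on the filling numbers of the arcs modulo one, so that they oscillate with $N$. For analytic potentials this follows from the asymptotics of orthogonal polynomials [5, 6], and it was extended to general $\beta$ in [7]. Borot and Guionnet [8] obtained all orders in $1/N$, including hard edges, which covers the complex model. Fisher–Hartwig singularities, critical densities and non-analytic potentials are treated in [9, 10, 11]. Very general varying weights on one interval are treated in [12, 13]. In all these works the number of arcs is finite and fixed.

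Infinitely many arcs are understood when the weight does not depend on $N$. Widom's theory [14] was extended to homogeneous sets by Sodin, Peherstorfer and Yuditskii [15, 16], and limits of recurrence coefficients determine the fluctuations [17]. These results do not cover the weight $e^{-NV}$ of a matrix model, or a support that changes with $N$.

The aim here is a universality theorem in which the number of arcs plays no role. Theorem 2 is an inequality at finite $N$ for homogeneous supports and doubling equilibrium measures. To my knowledge it gives the first universality result for $e^{-NV}$ with infinitely many arcs or with a growing number of them. It concerns the order $N^0$ only. Higher genera are not considered.

The proof builds trial polynomials and then uses orthogonality, as in [14]. The trial functions are not analytic, as in [11]. They are corrected by Hörmander's estimate [19], a device used for planar polynomials in [21]. The local scale and the regularized weight are modelled on the theory of doubling weights [20]. The main work is to make these steps uniform in the support.

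Section 2 contains the definitions and assumptions. Section 3 introduces the universal correlators and states the theorem, which is proved in section 4. Sections 5 and 6 treat infinitely many arcs and a growing number of arcs. The technical estimates are derived in two appendices.

## 2 Basic Definitions

The complex matrix model has the partition function
$$Z=\int d\phi^\dagger d\phi\; e^{-N\,\mathrm{Tr}\,V(\phi^\dagger\phi)} .$$
The eigenvalues $x_j$ of $\phi^\dagger\phi$ have a joint density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_j w(x_j)$, where $w=e^{-NV}$ and $V=+\infty$ on the negative axis. Without the last condition this is the hermitian model.

Both models are treated together. The potential $V:\mathbb R\to(-\infty,\infty]$ is lower semicontinuous, finite on a set of positive measure, and satisfies $V(x)/\log|x|\to\infty$ as $|x|\to\infty$. It may depend on $N$. The correlators are the cumulants
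$$W_n(z_1,\dots,z_n)=\Big\langle\prod_{i=1}^n\sum_{j=1}^N\frac1{z_i-x_j}\Big\rangle_{conn}.$$
Those of [1] are $N^{n-2}p_1\cdots p_nW_n(p_1^2,\dots,p_n^2)$.

Let $\mu$ be the equilibrium measure, $E$ its support, and $g(z)=\int\log(z-t)\,d\mu(t)$. After adding a constant to $V$, the effective potential $U=V-2\,\mathrm{Re}\,g$ satisfies $U=0$ a.e. on $E$ and $U\ge0$ a.e. on $\mathbb R$ [24]. An affine change of variable makes the convex hull of $E$ equal to $[0,1]$. The components of $[0,1]\setminus E$ are the gaps. The $j$-th gap carries the phase
$$\theta_j=N\mu\big((x,\infty)\big)\bmod 1,\qquad x\text{ in the gap}. \tag{2.1}$$

Write $B(x,R)$ for a disc and $|\cdot|$ for Lebesgue measure on $\mathbb R$. It is assumed throughout that, for some $D\ge1$ and all $x\in E$,

* **(A)** $|E\cap B(x,R)|\ge R/D$ for $0<R\le1$ (homogeneity);
* **(B)** $\mu(B(x,2R))\le D\,\mu(B(x,R))$ for $R>0$ (doubling).

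These conditions hold for finitely many arcs with an analytic density and soft, hard or multi-critical points. They also allow $E$ to have empty interior. Positive constants $C,c$ depend only on $D$, unless indicated otherwise.

To define the small parameter, choose an integer $L\ge1$. Put $t_0=0$, and for $1\le j\le N/L$ let $t_j$ be the first point with $N\mu([0,t_j])=jL$. The intervals $[t_{j-1},t_j]$ are called cells. A cell $I$ is *flat* if the measure $N\mu-L\,dx/|I|$ has total variation at most $1/L$ on $I$. Set
$$\delta=\frac1L+\Big|E\setminus\bigcup_{I\text{ flat}}I\Big|+\int_{\mathbb R\setminus E}e^{-NU}dx . \tag{2.2}$$

The correlators can be expressed through the monic orthogonal polynomials $\pi_k$ of $w$, with squared norms $h_k$. Let $\mathcal Cf(z)=\frac1{2\pi i}\int\frac{f(t)\,dt}{t-z}$. The matrix $Y$ of [22] has the entries
$$Y_{11}=\pi_N,\qquad Y_{21}=-2\pi i\,\pi_{N-1}/h_{N-1},\qquad Y_{i2}=\mathcal C(Y_{i1}w).$$
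With $\sigma_i$ the Pauli matrices, $T=Ye^{-Ng\sigma_3}$ has determinant one and tends to the identity at infinity.

For any holomorphic matrix $X$ of determinant one, put $\Pi=X\,\mathrm{diag}(1,0)\,X^{-1}$ and $\mathcal W_1[X]=(X^{-1}X')_{11}$. For $n\ge2$ put
$$\mathcal W_n[X]=-\sum\frac{\mathrm{Tr}\,\Pi(z_{i_1})\cdots\Pi(z_{i_n})}{(z_{i_1}-z_{i_2})\cdots(z_{i_n}-z_{i_1})}-\frac{\delta_{n,2}}{(z_1-z_2)^2}, \tag{2.3}$$
where the sum runs over the $(n-1)!$ cyclic orders. The poles at coinciding points cancel, because $\Pi$ is a projector of rank one. The determinantal formulae [23] state that
$$W_n=\delta_{n,1}Ng'+\mathcal W_n[T]. \tag{2.4}$$
For $n=1$ this is the Christoffel–Darboux formula. Inserting a loop at $z'$ varies $w$ by $w/(z'-x)$ and $Y$ by $(\Pi(z)-\Pi(z'))Y/(z-z')$, which gives the other cases by induction.

## 3 The universal solution

Let $dm=dx/\pi(1+x^2)$, and let $H^\gamma$ denote the Hardy class of the disc, transported to the half-planes $\mathbb C_\pm$. Given $E$ and real phases $\theta_j$, consider matrices $P$ that are holomorphic off $[0,1]$, belong to $H^2$ in both half-planes, and satisfy $P(\infty)=\mathbf 1$ and
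$$P_+=P_-\begin{pmatrix}0&1\\-1&0\end{pmatrix}\ \text{ a.e. on }E,\qquad P_+=P_-\,e^{-2\pi i\theta_j\sigma_3}\ \text{ on the $j$-th gap}. \tag{3.1}$$
For finitely many arcs this is the outer parametrix of [5]. For homogeneous sets it is a matrix form of the function theory in [15]. The following uniform statement is proved in appendix A.

**Proposition 1.** *Under (A) there is exactly one solution $P=P^{E,\theta}$. It has $\det P=1$ and $\overline{P(\bar z)}=\sigma_3P(z)\sigma_3$, and it is continuous in $\theta$ for the product topology. There is $q=q(D)>2$ such that*
$$\int_{\mathbb R}\|P_\pm\|^q\,dm\le C,\qquad \|P(z)\|\le C\ \text{ for }|z|\ge2. \tag{3.2}$$

The universal correlators are defined as $W_n^{E,\theta}=\mathcal W_n[P^{E,\theta}]$.

**Theorem 2.** *For every $D$ there is $c>0$ with the following property. Let $n\ge1$ and let $K\subset\mathbb C\setminus\mathbb R$ be compact. There are $C_1,\delta_0>0$, depending only on $D,n,K$, such that*
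$$\sup_{K^n}\big|W_n-\delta_{n,1}Ng'-W_n^{E,\theta}\big|\le C_1\delta^c,\qquad \sup_K\|T-P^{E,\theta}\|\le C_1\delta^c$$
*for all $N$, $L$ and $V$ for which (A) and (B) hold and $\delta\le\delta_0$. The phases are those of (2.1).*

Problem (3.1) makes no distinction between hard and soft edges. The complex and the hermitian model therefore have the same universal correlators, for any number of arcs.

Different supports give different classes. For fixed $z_2$, the function $(z_1-z_2)^2W_2^{E,\theta}+\frac12$ is holomorphic off $E$, equals $\frac12$ at $z_1=z_2$, and changes sign across $E$. If it were holomorphic at a point of $E$, it would by (A) vanish on a set of positive measure, and hence identically. So $E$ is exactly its singular set.

When all phases vanish, the solution is $P=\exp\big(\frac{\sigma_2}4\int_E\frac{dt}{t-z}\big)$. Thus for every support
$$W_2^{E,0}(z_1,z_2)=\frac1{(z_1-z_2)^2}\,\sinh^2\Big(\frac14\int_E\Big[\frac1{t-z_1}-\frac1{t-z_2}\Big]dt\Big). \tag{3.3}$$

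## 4 The solution at finite $N$

Two estimates are needed. The first controls a function in the gaps by its values on $E$. It is a version of known results on homogeneous sets [18], and a short proof is given in appendix A.

**Lemma 3.** *Let $f$ be a possibly multivalued holomorphic function on $(\mathbb C\cup\{\infty\})\setminus E$ whose modulus is single-valued and invariant under conjugation. If $f\in H^\gamma$ in $\mathbb C_+$ for some $\gamma>0$, then*
$$|f(\infty)|^\gamma+\int_{\mathbb R}|f|^\gamma dm\le C_0\int_E|f|^\gamma dm ,$$
*where $C_0$ depends only on $D$.*

The second turns an almost holomorphic function into an entire one. Let $M=M(D)\ge1$ be the constant fixed in appendix B, and let $N\ge M$. For $x\in E$ let $r(x)$ be the least radius with $N\mu(B(x,r(x)))=M$. This function is 1-Lipschitz. It is extended to $\mathbb C$ by $r(z)=\min_{x\in E}(r(x)+|z-x|)$. Put
$$\Omega=\mathbb R\cap\bigcup_{x\in E}B(x,r(x)).$$

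**Lemma 4.** *Let $v$ be $C^1$ on $\mathbb C\setminus\mathbb R$ with bounded $\bar\partial v$, have boundary values $v_\pm$ in the sense of $L^2_{loc}$, and be holomorphic outside a compact set. Suppose that*
$$|v_+-v_-|\le|e^{Ng}|\,b,\qquad |\bar\partial v(x+iy)|\le|e^{Ng(x+iy)}|\,\frac{b(x)}{r(x)}\,e^{-|y|/r(x)}, \tag{4.1}$$
*where $b\in L^2(\mathbb R)$ has compact support in $\Omega$. Then there is an entire function $Q$ with $Q-v=O(z^{N-1})$ at infinity and*
$$\|(Q-v_+)e^{-Ng_+}\|_{L^2(\mathbb R)}\le C\|b\|_2 .$$

**Proof of Theorem 2.** If $\delta$ is small, then $L\ge1/\delta$ is large. Some cell is then flat, since $|E|\ge1/D$, and so $N\ge L$.

Put $\eta=\frac12-\frac1q$ and $\epsilon=\delta^{\eta/2}$. By (3.2) and Hölder's inequality,
$$\|P_\pm\|_{L^2(S)}\le C|S|^\eta\quad(S\subset[0,1]),\qquad \int_{\mathbb R\setminus E}\|P_\pm\|^2e^{-NU}dx\le C\epsilon^2. \tag{4.2}$$
Let $(F,F^\sharp)$ be either $(P_{11},P_{12})$ or $(iP_{21},iP_{22})$. In both cases $\overline{F(\bar z)}=F(z)$, and $F_-=F^\sharp_+$ on $E$. Finally, put
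$$\omega=e^{N(g_--g_+)}=e^{2\pi iN\mu((-\infty,x])}.$$

*Step 1: $F$ varies slowly on flat cells.* Let $\Xi$ equal $F^\sharp$ in $\mathbb C_+$ and $F$ in $\mathbb C_-$. Its jump $J=\Xi_+-\Xi_-$ vanishes on $E$. A flat cell satisfies $|I\setminus E|\le|I|/L^2$, so (4.2) gives
$$\sum_I\|J1_I\|_2^2\le C\epsilon^2 . \tag{4.3}$$
All sums over $I$ run over flat cells.

The function $\Xi_I=\Xi-\mathcal C(J1_I)$ is holomorphic across the interior of $I$. Let $d(x)$ be the distance from $x\in I$ to the ends of $I$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. The area mean of a Poisson integral over a half-disc centred at $x$ is at most a constant times the maximal function at $x$. Cauchy's estimates in $B(x,d(x))$ therefore give
$$|\Xi_I|+d\,|\Xi_I'|\le Cm_I\ \text{ on }I,\qquad m_I=\mathcal M\big(\|P_+\|+|\mathcal C_+(J1_I)|+|\mathcal C_-(J1_I)|\big). \tag{4.4}$$
By (3.2), (4.3) and the maximal theorem, $\sum_I\int_Im_I^2\le C$.

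*Step 2: the trial function.* Choose smooth cutoffs $0\le\chi_I\le1$, supported in $I$ where $d\ge|I|/\sqrt L$ and equal to one where $d\ge2|I|/\sqrt L$, with $|\chi_I'|\le C\sqrt L/|I|$. Put $\kappa_I=2\pi L/|I|$. Flatness implies, for large $L$, that the support of $\chi_I$ lies in $\Omega$ and that on it
$$\frac{M|I|}{4L}\le r\le\frac{M|I|}L,\qquad\text{so that}\quad\kappa_Ir\ge1 .$$
Let $t_I$ be the left end of $I$, and let $\chi$ be a fixed smooth cutoff with $\chi(0)=1$. For $z=x+iy\in\mathbb C_+$ define
$$a(z)=\sum_I\chi_I(x)\,\chi(y/|I|)\,\Xi_I(x)\,e^{i\kappa_I(z-t_I)} .$$
The exponential is holomorphic. Hence (4.4) gives, above the support of $\chi_I$,
$$|\bar\partial a|\le CL^{-1/2}\,m_I(x)\,r(x)^{-1}e^{-y/r(x)} . \tag{4.5}$$
Moreover,
$$\|a_+-1_E\,\omega F_-\|_{L^2(\mathbb R)}\le C\epsilon . \tag{4.6}$$
Indeed, there are three sources of error:

* On a flat cell, $|\omega-e^{i\kappa_I(x-t_I)}|\le2\pi/L$.
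* The difference $\Xi_I-F_-$ is controlled by (4.3).
* The set where $1_E\neq\sum\chi_I$ has measure at most $\delta+5L^{-1/2}$, so (4.2) applies to it.

*Step 3: the trial polynomials.* Put $v=(F+a)e^{Ng}$ in $\mathbb C_+$ and $v(z)=\overline{v(\bar z)}$ in $\mathbb C_-$. The function $Fe^{Ng}$ is holomorphic off $E$. Hence $(Fe^{Ng})_++1_E(Fe^{Ng})_-$ is real on the whole axis, and the jump of $v$ is at most $2|e^{Ng}|\,|a_+-1_E\omega F_-|$.

By (4.5) and (4.6), Lemma 4 applies with $\|b\|_2\le C\epsilon$. It gives a polynomial $Q$ with
$$\|Qe^{-Ng_+}-F_+-a_+\|_{L^2(\mathbb R)}\le C\epsilon . \tag{4.7}$$
Since $v_+$ is real up to the same error, $Q$ may be taken real.

Remove the factor $i$ in the second row and call the two polynomials $Q_1,Q_2$. Then $Q_1$ is monic of degree $N$ and $\deg Q_2\le N-1$. Define
$$\psi_i=1_E\big[(P_{i1}e^{Ng})_++(P_{i1}e^{Ng})_-\big].$$
Since $w=|e^{-Ng}|^2e^{-NU}$, equations (4.2), (4.6) and (4.7) give $\|Q_i-\psi_i\|_{L^2(w)}\le C\epsilon$.

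*Step 4: comparison with $Y$.* By (3.1), $P_{i2}e^{-Ng}$ is holomorphic off $E$ and has the jump $\psi_iw$. It vanishes at infinity, so it equals $\mathcal C(\psi_iw)$. It differs from $Y_{i2}$ by $O(z^{-N-1})$ along the imaginary axis. Hence $Y_{i1}-\psi_i$ is orthogonal in $L^2(w)$ to all polynomials of degree below $N$.

The difference $Y_{i1}-Q_i$ is such a polynomial. Therefore
$$\|Y_{i1}-\psi_i\|^2_{L^2(w)}+\|Y_{i1}-Q_i\|^2_{L^2(w)}=\|Q_i-\psi_i\|^2_{L^2(w)}\le C\epsilon^2 . \tag{4.8}$$

For the first column, apply Lemma 3 to $(Y_{i1}-Q_i)e^{-Ng}$. This function is $O(\epsilon)$ in $L^2(dm)$, and hence on $K$. From now on constants may depend on $K$.

By (4.7), $Qe^{-Ng}-F$ differs on $K\cap\mathbb C_+$ by $O(\epsilon)$ from the Poisson integral of $a_+$. One integration by parts in each cell and (4.4) bound that integral by
$$CL^{-1/2}\sum_I\int_Im_I\le C\epsilon .$$
The lower half-plane follows by symmetry. Thus $T_{i1}-P_{i1}=O(\epsilon)$ on $K$.

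For the second column, the orthogonality just used gives
$$T_{j1}(z)\,\big(T_{i2}-P_{i2}\big)(z)=\mathcal C\big(Y_{j1}(Y_{i1}-\psi_i)w\big)(z),\qquad j=1,2 .$$
The right side is $O(\epsilon)$ by (4.8), because $\|\psi_j\|_{L^2(w)}\le C$. The matrix $P$ is bounded on $K$ and has determinant one. For small $\delta$, one of the two numbers $|T_{j1}(z)|$ is therefore bounded below. Hence $T-P=O(\epsilon)$ on $K$.

Apply this on a neighbourhood of $K$ and insert it into (2.3) and (2.4). Cauchy's estimate handles $n=1$, and the maximum principle handles nearly coinciding arguments. The theorem follows with $c=\eta/2$. ∎

## 5 Infinitely many arcs

For a fixed potential, $\delta$ can be made small without any smoothness.

**Corollary 5.** *Let $V$ be independent of $N$ and satisfy (A) and (B). Assume that $d\mu/dx>0$ a.e. on $E$ and $U>0$ a.e. off $E$. Then, locally uniformly off the real axis,*
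$$W_n-\delta_{n,1}Ng'-W_n^{E,\theta(N)}\to0\qquad(N\to\infty).$$

*Proof.* The integral in (2.2) tends to zero by dominated convergence. Fix $L$ and write $\rho=d\mu/dx$. At almost every $x\in E$ one has $\rho(x)>0$, and the total variation of $\mu-\rho(x)\,dt$ on $B(x,R)$ is $o(R)$. The cell containing such a point has length $O(1/N)$ and is flat for large $N$. Thus $\delta\to1/L$, and $L$ is arbitrary. ∎

By the continuity in Proposition 1, the limiting correlators are almost periodic in $N$. Two examples show what is covered.

*Arcs accumulating at the origin.* Let $\mu_0$ be the semicircle law on $[\frac12,1]$, and $U_0$ the effective potential of the corresponding Gaussian model. Let $\chi$ be smooth, positive on $(\frac14,2)$, zero elsewhere, and equal to one near $[\frac12,1]$. Then
$$v_0(x)=2\int\log|x-t|\,d\mu_0(t)+\chi(x)U_0(x)$$
is smooth. For an integer $l\ge1$ take $\varepsilon_j\propto4^{-(l+1)j}$ with $\sum_{j\ge0}\varepsilon_j=1$, and put
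$$V(x)=\sum_{j\ge0}\varepsilon_j\,v_0(4^jx)+(x-1)_+^{l+1},\qquad x\ge0 .$$
This potential is of class $C^l$. Its equilibrium measure is a semicircle of mass $\varepsilon_j$ on each arc $4^{-j}[\frac12,1]$, and Corollary 5 applies.

*A support without arcs.* Construct a Cantor set $E$ by removing a middle proportion $\lambda_j$ of each interval at stage $j$, with $\sum\lambda_j<\infty$. It satisfies (A). Normalized Lebesgue measure on $E$ then satisfies (B), and it is the equilibrium measure of the continuous potential $2\,\mathrm{Re}\,g+\mathrm{dist}(\cdot,E)$. Corollary 5 applies again.

## 6 The limit of many arcs

Now let $E$ consist of $s$ arcs $E_j$ of masses $\varepsilon_j$, where $s$ may depend on $N$. The model is called *$D$-regular* if (A) and (B) hold, $\mu$ has a density $\rho$ that is $C^1$ inside the arcs, and
$$|\rho'(x)|\le\frac{D\rho(x)}{\mathrm{dist}(x,\partial E)},\qquad\varepsilon_j\ge\frac1{Ds},\qquad\int_{\mathbb R\setminus E}e^{-NU}dx\le D\Big(\frac sN\Big)^{1/D}. \tag{6.1}$$

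### 6.1 The limit $s/N\to0$

**Corollary 6.** *For $D$-regular models with $s/N$ small, the errors in Theorem 2 are $O((s/N)^c)$ for some $c=c(D)>0$. In particular, universality holds whenever $s=o(N)$.*

*Proof.* Let $x\in E_j$ have distance $d\ge|E_j|/L$ from $\partial E$. By (6.1), $\rho$ varies by a bounded factor on $B(x,d/2)$. By (B), $\rho\ge cL^{-\beta}\varepsilon_j/d$ there, with the exponent $\beta$ of (B.1).

If $N\varepsilon_j\ge CL^{\beta+3}$, the cell containing $x$ therefore has length at most $CL^{\beta+1}d/(N\varepsilon_j)$, and it is flat by (6.1). Choose $L$ of the order $(N/s)^{1/(\beta+3)}$, so that this applies to every arc. Then $\delta\le3/L+D(s/N)^{1/D}$. ∎

This regime produces new limits. Take $s$ equal, equally spaced arcs, each filling a proportion $\lambda<1$ of the period and carrying a semicircle of mass $1/s$. Let $V=2\,\mathrm{Re}\,g+\mathrm{dist}(\cdot,E)$ and $N=ks$, with integers $k,s\to\infty$. All phases vanish, so (3.3) gives
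$$W_2(z_1,z_2)\to\frac1{(z_1-z_2)^2}\sinh^2\Big(\frac\lambda4\Big[\log\frac{z_1-1}{z_1}-\log\frac{z_2-1}{z_2}\Big]\Big).$$
The equilibrium measures converge weakly to the uniform law on $[0,1]$. The limit nevertheless differs from the one-arc correlator, which is the case $\lambda=1$.

### 6.2 The limit at fixed $s/N$

**Proposition 7.** *There are $D$ and $k_0$ with the following property. For all integers $k\ge k_0$ and $s\ge2$ there are two $D$-regular models of size $N=ks$ with the same $s$ arcs and the same phases. As $s\to\infty$ at fixed $k$, the difference of their correlators $W_2$ does not tend to zero locally uniformly off the real axis.*

*Proof.* The construction is a polynomial mapping in the sense of [25]. It is carried out on $[-2,2]$, since the rescaling to $[0,1]$ only changes constants.

Let $\mathcal T(2\cos\vartheta)=2\cos s\vartheta$ and $E=\mathcal T^{-1}([-1,1])$. Denote by $\omega_\zeta$ the harmonic measure of $E$ seen from $\zeta$. Then
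$$d\omega_\infty=\frac{|\mathcal T'|\,dx}{\pi s\sqrt{1-\mathcal T^2}} .$$
In the variable $\vartheta$, both $E$ and $\omega_\infty$ repeat a fixed pattern with period $\pi/s$. They satisfy (A) and (B) uniformly in $s$, and the map $x=2\cos\vartheta$ preserves these properties.

Let $c_1,\dots,c_{s-1}$ be the zeros of $\mathcal T'$. They satisfy $\mathcal T(c_j)=\pm2$. Pulling back the Green functions of $[-1,1]$ with poles at $\pm2$ and $\infty$ gives $\sum_j\omega_{c_j}\le Cs\,\omega_\infty$. Each of these harmonic measures obeys the derivative bound in (6.1), by reflection and Harnack's inequality.

Let $\mathsf P_j$ and $\mathsf T_j$ be the Legendre and Chebyshev polynomials, and expand
$$\log(1+\mathsf P_{2k}/k)=\sum_j\gamma_j\mathsf T_j .$$
The Chebyshev coefficients of $\mathsf P_{2k}$ are nonnegative with sum one. The series of the logarithm therefore gives $\sum j|\gamma_j|\le C$ and $\sum j^2|\gamma_j|\le Ck$. Define
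$$N\mu_1=\Big(N+\frac{s-1}2\Big)\omega_\infty-\frac12\sum_j\omega_{c_j},\qquad N\mu_2=N\mu_1+\frac s2\sum_jj\gamma_j\,\mathsf T_j(\mathcal T)\,\omega_\infty .$$
For $k\ge k_0$ both are probability measures comparable to $\omega_\infty$, and they give the same mass to each arc. Since $|\mathcal T'|/\sqrt{1-\mathcal T^2}\le C/\mathrm{dist}(x,\partial E)$, both obey the derivative bound in (6.1).

Take $V_i=2\int\log|x-t|\,d\mu_i(t)$ on $E$ and $V_i=+\infty$ elsewhere. The two models are $D$-regular with an absolute constant $D$. On $E$,
$$\int\log|x-t|\,d\omega_{c_j}(t)=\log|x-c_j|+\text{const},\qquad s\int\log|x-t|\,\mathsf T_j(\mathcal T(t))\,d\omega_\infty(t)=-\frac{\mathsf T_j(\mathcal T(x))}j .$$
Up to constant factors the weights are therefore
$$w_1=|\mathcal T'|\,1_E,\qquad w_2=w_1\big(1+\mathsf P_{2k}(\mathcal T)/k\big).$$

For a polynomial $Q$, the sum of $Q(x)$ over the roots of $\mathcal T(x)=y$ is a polynomial in $y$ of degree at most $\deg Q/s$. Hence $\mathsf P_j(\mathcal T)$ is an orthogonal polynomial of degree $js$ for $w_1$. It follows that $w_1$ and $w_2$ have the same moments up to order $2N-1$. So they have the same $h_{N-1}$, while their values of $h_N$ differ by the factor
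$$1+\tau_k,\qquad\tau_k=\frac{\int_{-1}^1\mathsf P_k^2\,\mathsf P_{2k}}{k\int_{-1}^1\mathsf P_k^2}>0 .$$

Comparison with the monic multiple of $\mathsf T_{s-1}(x/2)\,\mathsf P_{k-1}(\mathcal T)$ gives $h_N/h_{N-1}\ge1/16$ for $w_1$. The ratio $h_N/h_{N-1}$ is the variance of $\sum x_j$, which is the coefficient of $z_1^{-2}z_2^{-2}$ in $W_2$. These coefficients thus differ by at least $\tau_k/16$, for every $s$.

Finally, in these ensembles $\mathrm{Var}\sum f(x_j)\le\|f\|_{Lip}^2\,h_N/h_{N-1}\le4\|f\|_{Lip}^2$. Both families $W_2$ are therefore normal outside $[-2,2]$, including at infinity. By Vitali's theorem their difference cannot tend to zero. ∎

The infinite walls are not essential. For each $N$ they can be replaced by adding a large multiple of $\mathrm{dist}(x,E)$ to the logarithmic potential, which leaves $\mu_i$ unchanged.

## 7 Conclusions

For homogeneous supports and doubling equilibrium measures, the connected correlators at order $N^0$ are determined by the support and the phases, up to a power of $\delta$. The complex and hermitian models give the same classes. The number of arcs does not enter the estimate and may be infinite. For uniformly regular arcs it may grow as $o(N)$, and this range cannot be enlarged.

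Three questions remain open. The first is the best exponent in Corollary 6. The second is whether analytic potentials admit a full expansion in powers of $s/N$, with constants independent of $s$. The third is how far (A) and (B) can be relaxed, for instance to densities with zeros of infinite order.

## Appendix A. Bounds on the universal solution

**Proof of Lemma 3.** Map $\mathbb C_+$ to the unit disc by $(z-i)/(z+i)$. The image of $E$, still called $E$, is homogeneous on the circle with a constant depending only on $D$. Let $G$ be its complement in the circle.

For $k\ge2$ the function $u=|f|^{\gamma/k}$ is subharmonic off $E$ and symmetric in the circle. In the disc it is bounded by the Poisson integral of its boundary values. For $\zeta\in G$ at distance $d$ from $E$, the mean value inequality on $B(\zeta,d/4)$ gives
$$u(\zeta)\le\mathcal Ku(\zeta),$$
where $\mathcal K$ is an average of Poisson kernels. It satisfies $\mathcal K1=1$ and $\mathcal Ku\le C\mathcal Mu$.

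A fixed fraction of $B(\zeta,d/4)$ lies at distance at least $d/8$ from the circle. From those points $E$ has Poisson measure at least $c$, by (A). So $u\mapsto\mathcal K(1_Gu)$ has norm at most $1-c$ on $L^\infty(G)$ and at most $C$ on $L^2(G)$. By interpolation its norm on $L^k(G)$ is at most $1-c/2$ for some $k=k(D)$. Hence
$$\|u\|_{L^k(G)}\le(1-c/2)\|u\|_{L^k(G)}+C\|u\|_{L^k(E)} .$$
Since $u\in L^k$, this bounds the integral. At the image of $\infty$ one has $d\ge c$, and the kernel of $\mathcal K$ is bounded there. This bounds $|f(\infty)|$. ∎

**Proof of Proposition 1.** The determinant of a solution lies in $H^1$ on both sides and has no jump, so it equals one. The same argument applied to $\tilde PP^{-1}$ gives uniqueness. The symmetry follows from uniqueness.

First let $E$ have finitely many arcs. Then a solution exists for all real phases, and it is $O(|z-e|^{-1/4})$ at each endpoint $e$ [5, 26].

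The functions $f_1=P_{11}P_{12}$ and $f_2=-P_{21}P_{22}$ are holomorphic off $E$, vanish at infinity, and are imaginary on $\mathbb R\setminus E$. On $E$, the jump and the symmetry give $f_{j,+}=|P_{j1}|^2=|P_{j2}|^2$. Therefore
$$f_j=i\,m_jG_j,\qquad m_j=\frac1\pi\int_E|P_{jj}|^2dx,\qquad G_j(z)=\int\frac{d\nu_j(t)}{z-t},$$
with probability measures $\nu_j$ on $E$. Lemma 3 and $P_{jj}(\infty)=1$ give $m_j\ge c$.

For an upper bound, $\det P=1$ gives
$$(P_{11}P_{22}+P_{12}P_{21})^2=1+4m_1m_2G_1G_2 .$$
If $m_1m_2$ were large, Rouché's theorem would give the right side a simple zero near $2i\sqrt{m_1m_2}$. A square has no simple zero. Hence $m_1m_2\le C$, so $m_j\le C$ and $|f_j(i)|\le C$.

In $\mathbb C_+$ one has $\mathrm{Re}f_j>0$, and $f_j^{1+\tau}\in H^1$ for $0<\tau<1$. The real part of $f_j^{1+\tau}$ equals $|f_j|^{1+\tau}$ on $E$ and $-\sin(\pi\tau/2)|f_j|^{1+\tau}$ on $\mathbb R\setminus E$. The Poisson formula at $i$ and Lemma 3 give
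$$\big(1-C_0\sin(\pi\tau/2)\big)\int_E|f_j|^{1+\tau}dm\le|f_j(i)|^{1+\tau}\le C .$$
Fix $\tau=\tau(D)$ small and put $q=2+2\tau$. Lemma 3, applied to each entry of $P$, yields the first bound in (3.2). The second follows from the mean value inequality on discs centred on $|z|=2$ and the maximum principle.

For general $E$, fill in all but the first $l$ gaps. The resulting sets satisfy (A) with constant $2D$. Their solutions obey (3.2) uniformly, so a subsequence converges as $l\to\infty$, weakly in $H^q$ and uniformly near infinity. The relations (3.1) are linear and pass to the limit. The same compactness, together with uniqueness, gives continuity in $\theta$. ∎

## Appendix B. The $\bar\partial$-problem

This appendix proves Lemma 4.

**The local scale.** There are $\alpha>0$ and $\beta\ge2\alpha$, depending only on $D$, such that for $x\in E$ and $0<R_1\le R_2\le2$,
$$c\Big(\frac{R_2}{R_1}\Big)^\alpha\le\frac{\mu(B(x,R_2))}{\mu(B(x,R_1))}\le C\Big(\frac{R_2}{R_1}\Big)^\beta . \tag{B.1}$$
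The upper bound is (B) iterated, and it holds for all radii. For the lower bound, let $R\le1$. By (A) there is a point of $E$ whose distance from $x$ is between $R/4D$ and $R$. By (B), the disc of radius $R/8D$ around it carries a fixed fraction of $\mu(B(x,2R))$. Hence $\mu(B(x,R/8D))\le(1-c)\mu(B(x,2R))$, and this can be iterated. In particular, $e^{Ng}$ is continuous up to each side of the real axis.

Put $\nu=\beta/\alpha-1\ge1$. For $x,t\in E$ let $R=r(x)+|x-t|$. Then $r(t)\le R$ and $B(x,R)\subset B(t,2R)$. Applying (B.1) to both discs gives
$$r(t)^{\nu+1}\le C\,r(x)\,\big(r(x)+|x-t|\big)^\nu , \tag{B.2}$$
with $C$ independent of $M$. It follows that $r(t)$ and $r(x)$ are comparable whenever $|x-t|$ is at most a fixed multiple of either.

Let $B$ be a disc of radius $R$ such that $r\ge cR$ on $E\cap2B$. By (B.1), $N\int_{2B}|\log(|z-t|/R)|\,d\mu(t)\le CM$ for $z\in B$. The remaining mass has a harmonic potential in $B$. So there is a holomorphic function $\ell_B$ with
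$$|N\,\mathrm{Re}\,g-\mathrm{Re}\,\ell_B|\le CM\quad\text{on }B. \tag{B.3}$$

**The weight.** For $t\in E$ put $\lambda_t(z)=\log(|z-t|^2+r(t)^2)$, and define
$$\Phi_0=N\int\lambda_t\,d\mu(t),\qquad H=\max_{t\in E}\Big[(\nu+1)\log r(t)-\frac\nu2\lambda_t\Big],\qquad\Phi=\Phi_0+H .$$
One has $\Delta\lambda_t=4r(t)^2/(|z-t|^2+r(t)^2)^2$. Keeping only the mass in $B(x,r(x))$ shows that $\Delta\Phi_0\ge cM\,\Delta\lambda_x$ for every $x\in E$, with $c$ independent of $M$.

Now fix $M\ge1$ with $cM\ge\nu$. Then $\frac12\Phi_0+H$ is a continuous maximum of subharmonic functions, and so it is subharmonic.

Two bounds on the weight are needed:
$$0\le\Phi_0-2N\,\mathrm{Re}\,g\le C,\qquad e^{H}\le C\,r\quad\text{on }\mathbb C. \tag{B.4}$$

The difference in the first bound is $N\int\log(1+r(t)^2/|z-t|^2)\,d\mu(t)$. It is at most four times its value at a point $x\in E$ nearest to $z$. At $x$, the part $|t-x|\le r(x)$ is bounded by (B.1).

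On the shell $R\le|t-x|\le2R$ with $R=2^jr(x)$, (B.2) gives $r(t)\le CR\,2^{-j/(\nu+1)}$. Cover the part of $E$ in the shell by intervals $\mathbb R\cap B(t,r(t))$ with overlap at most two. Each has $N\mu$-mass $M$, so $N\int r\,d\mu\le CR$ over the shell. The shell therefore contributes at most $C2^{-j/(\nu+1)}$, which is summable.

For the second bound, (B.2) gives $r(t)^{\nu+1}\le Cr(z)(r(z)+|z-t|)^\nu$. This bounds the terms of $e^H$ with $r(t)\ge r(z)$. The other terms are at most $r(t)\le r(z)$.

**Removing the jump.** Cover the support of $b$ by finitely many discs $B_k=B(x_k,r_k)$, with $x_k\in E$ and $r_k=r(x_k)$, whose real traces overlap at most twice. By (B.2) the discs $3B_k$ have bounded overlap.

Split the jump as $v_+-v_-=\sum J_k$, with disjoint supports contained in the $B_k$. Put $n_k=\|J_ke^{-Ng_+}\|_2$, so that $\sum n_k^2\le\|b\|_2^2$. Let $\ell_k$ be the function (B.3) for $3B_k$. Let $\chi_k$ be a smooth cutoff supported in $3B_k$, equal to one on $2B_k$, with $|\nabla\chi_k|\le C/r_k$. The function
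$$v_k=\chi_k\,e^{\ell_k}\,\mathcal C(J_ke^{-\ell_k})$$
has the jump $J_k$. It satisfies $\|v_{k,+}e^{-Ng_+}\|_2\le Cn_k$ and, off the axis, $|\bar\partial v_k|\le C|e^{Ng}|r_k^{-3/2}n_k$.

Thus $v-\sum v_k$ has no jump. Its distributional derivative $f=\bar\partial(v-\sum v_k)$ is a bounded function of compact support. It obeys the second bound in (4.1), with $b$ replaced by
$$\tilde b=b+C\sum_kr_k^{-1/2}n_k1_{3B_k},\qquad\|\tilde b\|_2\le C\|b\|_2 .$$

**Solving $\bar\partial u=f$.** Hörmander's theorem [19] is used in the following form. Suppose that $\Phi_1$ is smooth, $\Delta\Phi_1>0$, and $\Phi-\Phi_1$ is subharmonic. Then there is a solution with
$$\int|u|^2e^{-\Phi}dA\le4\int|f|^2e^{-\Phi}\frac{dA}{\Delta\Phi_1}.$$
Take $\Phi_1=\Phi_0/2$. If $\tilde b(x)\ne0$, then $|x-t|\le3r(t)$ for some $t\in E$, and $r(x)$ is comparable to $r(t)$. Using this $t$ in the lower bounds for $H$ and $\Delta\Phi_0$ gives, at $x+iy$,
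$$\frac{e^{-H}}{\Delta\Phi_0}\le C\,r(x)\Big(1+\frac{|y|}{r(x)}\Big)^{\nu+4}.$$
Integration over $y$ and (B.4) yield
$$\int|u\,e^{-Ng}|^2\,\frac{dA}r\le C\|\tilde b\|_2^2 . \tag{B.5}$$
The function $u$ is continuous, and it is holomorphic outside a compact set. So (B.5) forces $u=O(z^{N-1})$.

It remains to restrict $u$ to the axis. For $x\in\mathbb R$ let $B=B(x,r(x)/8)$. The Cauchy–Pompeiu formula for $ue^{-\ell_B}$ and (B.3) give
$$|ue^{-Ng_+}|(x)\le\frac C{r(x)}\|ue^{-Ng}\|_{L^2(B)}+C\int_B\frac{|fe^{-Ng}|}{|z-x|}\,dA .$$
The last term is at most $C\mathcal M\tilde b(x)$. Square this inequality and integrate over $x$. Since $r$ is 1-Lipschitz, (B.5) and the maximal theorem give $\|ue^{-Ng_+}\|_{L^2(\mathbb R)}\le C\|b\|_2$.

The function $Q=v-\sum v_k-u$ is entire and has the required properties. ∎
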